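# A STURM PRINCIPLE FOR THIN FILM EPITAXY WITH SLOPE SELECTION: APPLICATION TO SOLUTIONS WITH PRESCRIBED COARSENING HISTORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study films that depend on one space variable in the epitaxial growth model with slope selection. Their slope solves the Cahn–Hilliard equation, which has no comparison principle. For a large period $2\ell$ and energy $O(\ell/\log\ell)$, we prove that the number of mounds is nonincreasing along the times of small dissipation, whatever collisions occur in between. The proof constructs a Lyapunov functional that counts transition layers exactly. As an application, we show that on time scales longer than $\ell^{2+\eta}$, for any fixed $\eta>0$, every monotone history occurs. Starting next to a periodic pattern with mounds of size comparable to $\log\ell$, any nonincreasing history of the number of mounds that ends with one mound is followed by an exact solution, together with the corresponding energy history, up to a time lag $\ell^{2+\eta}$. The exponent $2$ is optimal. These solutions are special, and we make no claim about random data.

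**Key words.** epitaxial growth, slope selection, Cahn–Hilliard equation, coarsening, zero number, Lyapunov functional, Lusternik–Schnirelmann theory

**AMS subject classifications.** 35K35, 35B36, 35B40, 37L15, 58E05

## 1. Introduction.

The mounds that form on a growing crystal film merge as time goes on, and the rate at which they do so is a principal output of long time simulations. A standard model is the gradient flow with slope selection,

$$\partial_t\phi=\nabla\cdot\big((|\nabla\phi|^2-1)\nabla\phi\big)-\Delta^2\phi,\tag{1.1}$$

where the height $\phi$ has period $2\ell$ in each variable. Lengths are measured in units of the width of an edge, so that $\ell$ is large. Shen, Wang, Wang, and Wise [16] constructed energy stable schemes for (1.1). They tested them against the law $t^{-1/3}$ for the energy per unit area, and used that law to estimate the saturation time as $\ell^3$. Kohn and Yan [9], following Kohn and Otto [8], proved a one-sided, time-averaged form of the law. Behind these works lies the question of which coarsening histories the equation permits.

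We consider films that depend on one variable $x\in\mathbb T=\mathbb R/2\ell\mathbb Z$. They solve (1.1) in every dimension. The slope $u=\phi_x$ has mean zero and satisfies

$$u_t=\mu_{xx},\qquad \mu=W'(u)-u_{xx},\qquad W(u)=\tfrac14(1-u^2)^2 .\tag{1.2}$$

The energy is $E=\int_{\mathbb T}e(u)\,dx$, with $e(u)=\frac12u_x^2+W(u)$. The number $n(t)$ of mounds is half the number of zeros of $u$. An isolated mound has energy $e_0=4\sqrt2/3$.

For second-order equations the number of zeros cannot increase, by the Sturm principle [2, 10]. This fails for (1.2). The theory of slow motion [1, 3, 15] describes a fixed number of well-separated layers before they collide, and [15] points to spurious zeros as one of the obstacles. Mischaikow [11] described connections between steady states by topological methods, without transition times. The closest construction of special coarsening solutions that we know is Eichenberg's [6]. It concerns a lattice model, in which time can be reversed and particles cannot be created.

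The purpose of this paper is to prove the following two statements for large $\ell$.

1. If $E=O(\ell/\log\ell)$, then $n(t)$ is nonincreasing along the times of small dissipation (Theorem 2.1). There may be of order $\ell/\log\ell$ layers, and nothing is assumed about the solution between two such times.
2. Conversely, start next to a periodic pattern with mounds of size comparable to $\log\ell$. Every nonincreasing function that ends at $1$ is then the history of $n$, and of $E/e_0$ up to a factor $1+o(1)$, for some solution, with a time lag of at most $\ell^{2+\eta}$ (Theorem 6.1).

Several ingredients are borrowed. Testing a diffusion equation with functions of its chemical potential goes back at least to Novick-Cohen and Pego [12]. The relations among averages over periodic states are those of Whitham [17]. Profiles attached to the zeros are used in [4, 13]. Our weights are suggested by the formal equations for layers in [7], which are parabolic backward in time.

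Section 2 states the Sturm principle. Section 3 constructs the multipliers of the Lyapunov functional, and section 4 gives estimates for layered states. The principle is proved in section 5 and applied to coarsening in section 6. Section 7 contains concluding remarks.

## 2. The Sturm principle.

Put $z=\mu_x$, $D=\int z^2dx=-dE/dt$, and $H=\frac12u_x^2-W(u)+\mu u$. Then

$$u_t=z_x,\qquad H_x=uz,\qquad z_t=(W''(u)z_x)_x-z_{xxxx}.\tag{2.1}$$

Fix $K\ge1$ and $0<\delta<\frac56$. Let $\Lambda=\log\ell$, $h=\Lambda^3$, and $\kappa=\ell^{-1-\delta}$. We call a time $t$ *slow* if the solution is defined on $[t-h,t+h]$ and

$$\bar D(t):=E(t-h)-E(t+h)<\kappa .$$

If $E\le\ell/2$, the times with $\bar D\ge\kappa/2$ have total measure at most

$$T_0:=2h\,\ell^{2+\delta}.\tag{2.2}$$

**THEOREM 2.1.** *Let $\ell\ge\ell_0(K,\delta)$, and let $u$ be a smooth solution of (1.2) with mean zero and $E\le K\ell/\log\ell$. At slow times the zeros of $u$ are simple and at least $c\log\ell$ apart, where $c=c(K,\delta)>0$. If $t_1<t_2$ are slow, then*

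$$n(t_2)\le n(t_1).$$

*If equality holds, all zeros remain simple throughout $[t_1,t_2]$.*

Energy decay does not give this result. At a slow time, $E$ can differ from $e_0n$ by a positive power of $\ell$, which is enough to pay for many new layers. We shall modify $E$ so that this difference disappears while the functional remains decreasing. By (2.2) we may insert intermediate slow times and assume that $t_2-t_1\le\ell^3$.

Constants do not depend on $\ell$ or on the solution, and $o(1)$ refers to $\ell\to\infty$. We write $a\lessapprox b$ for $a\le C\Lambda^Cb$. Terms of size $O(\ell^{-100})$ are called *negligible* and are often omitted.

For small $\mu$, let $u^\pm(\mu)$ be the roots of $W'=\mu$ near $\pm1$. Define the two *pressures*

$$P^\pm=\mu u^\pm(\mu)-W(u^\pm(\mu))-H=\pm\mu-H+O(\mu^2).$$

The pair $P=(P^+,P^-)$ gives analytic coordinates near $(\mu,H)=0$. Put $\Pi=|\mu|+|H|$.

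**LEMMA 2.2.** *There is $\vartheta=\vartheta(K,\delta)\in(0,\frac1{10})$ such that, with $\varepsilon=\ell^{-\vartheta}$, the following bounds hold within $h/2$ of a slow time $t_0$:*

$$\Pi\le\varepsilon^4,\qquad D\le C\bar D(t_0),\qquad |\partial_x^iz|\le C_i\bar D(t_0)^{1/2}.$$

*Proof.* Since $W''\ge-1$, (2.1) gives $D'\le D/2$. This proves the bound on $D$, and so $\operatorname{osc}\mu\le C\ell^{-\delta/2}$.

Cut $\mathbb T$ into intervals of length about $c\Lambda/K$. For small $c$, nine tenths of them carry so little energy that $u$ is uniformly close to $1$ or to $-1$ there. Both signs occur, because $u$ has mean zero. Averaging $\mu=W'(u)-u_{xx}$ over one such interval shows that $\mu$ is small everywhere. Hence $|u|\le2$ and $\operatorname{osc}H\le C\ell^{-\delta/2}$.

At the midpoints of these intervals, the elliptic maximum principle gives $|u-u^\pm(\mu)|+|u_x|\le\ell^{-c}$. Thus each of $P^\pm$ is $O(\ell^{-c})$ somewhere, and therefore everywhere. The last bound is interior parabolic regularity. ∎

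We now fix

$$p=\varepsilon^3,\qquad\rho=\Lambda^2,\qquad\omega(y)=\frac{y^q}{p^q+y^q},$$

where $q$ is an even integer with $q\vartheta\ge200$. Note that $\omega(ay)\le a^q\omega(y)$ for $a\ge1$, and that $\omega(C\varepsilon^4)$ is negligible.

## 3. Periodic states and multipliers.

### 3.1. Periodic states.

For small $P^\pm>0$, the equation $U''=W'(U)-\mu$ has a periodic solution with the given values of $\mu$ and $H$. Let $L^\pm$ be the lengths of its positive and negative arcs, and let $L=L^++L^-$. Let $M$ and $S$ be the integrals of $U$ and $e(U)$ over a period. For analytic $f$,

$$\int_{\pm\text{ arc}}f(U)\,dx=a(P)-b(P)\log P^\pm,\tag{3.1}$$

where $a,b$ are analytic near $0$ and $b(0)=f(\pm1)/\sqrt2$.

To see this, use the Morse lemma to write $\frac12U'^2=y^2-P^\pm$ near the turning point, and substitute $2y=v+P^\pm/v$. The singular part becomes $\int F(v+P^\pm/v)\,dv/v$ over $[P^\pm/v_0,v_0]$, with $F$ analytic. It can be integrated term by term. Formula (3.1) requires only that the pressure of the arc in question be positive.

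Hence $M$ and $S$ are affine in $L^+,L^-$, with coefficients analytic in $P$. The action $S-\mu M+HL=\int U'^2$ has differential $L\,dH-M\,d\mu$. Together with (3.1), this gives

$$dS=\mu\,dM-H\,dL,\qquad S=e_0-\frac{P^++P^-}{\sqrt2}+S_1,\tag{3.2}$$

where the coefficients of $S_1$ are $O(|P|^2)$.

We work on $\mathcal Q=\{e^{-\rho}\le P^\pm\le\sqrt\varepsilon\}$. By (3.1), $P^\pm dL^\pm$ equals $-b\,dP^\pm$ plus $P^\pm$ times a form with at most logarithmic coefficients. Inverting this system gives

$$dP^\sigma=\sum_{\tau=\pm}J_{\sigma\tau}P^\tau dL^\tau,\qquad |J+\sqrt2\,\mathrm{Id}|\lessapprox|P|,\qquad|\nabla J|\lessapprox1 .\tag{3.3}$$

Every logarithm of $P^\sigma$ in this system comes with a factor $P^\sigma$. Therefore $L^\sigma dP^\sigma$ is also a combination of $dL^\pm$ whose coefficients are $\lessapprox|P|$ and have gradients $\lessapprox1$. We extend these coefficients to the closed quadrant by freezing the logarithms smoothly below $e^{-\rho}$.

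### 3.2. The multipliers.

Let $\xi>0$ be a small constant, to be chosen in section 5. Define the odd function $G$ by $yG'(y)=\int_0^y\omega$. Let $\zeta$ be a radial cutoff, equal to $1$ for $|P|\le p$ and to $0$ for $|P|\ge K_1p$, with $|P|^i|\nabla^i\zeta|\le\xi^2$ for $i=1,2$. Here $K_1$ depends on $\xi$. Set

$$\Phi_0=G(P^+)+G(P^-)+\xi\,\omega(|P|)(P^++P^-),$$

$$\Phi=\zeta\Phi_0+(1-\zeta)(P^++P^-),\qquad g^\pm=P^\pm\partial_\pm\Phi .$$

The last term of $\Phi_0$ contributes $\xi\omega(|P|)\big(1+O(|P^\pm|/|P|)\big)$ to $\partial_\pm g^\pm$. So for small $\xi$, with constants independent of $\xi$,

$$c\big[\omega(P^\pm)+\xi\omega(|P|)\big]\le\partial_\pm g^\pm\le C\omega(|P|),\qquad|\partial_\mp g^\pm|\le C\xi\,\omega(|P|).\tag{3.4}$$

The next lemma corrects these functions so that they satisfy the first identity in (3.2) exactly.

**LEMMA 3.1.** *There are $C^1$ functions $\hat\mu,\hat H$ of $P$, equal to $\mu,H$ for $|P|\ge Cp$, with $\hat\mu(0)=0$ and the following properties.*

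(a) *On $\mathcal Q$ we have $\hat\mu\,dM-\hat H\,dL=d\hat S$, where $\hat S=S$ for $|P|\ge Cp$ and $|\hat S-S|\lessapprox p$.*

(b) *For $|P|\le C\sqrt\varepsilon$ we have $|\nabla(\pm\hat\mu-\hat H-g^\pm)|\le\ell^{-c}\omega(|P|)$.*

(c) *Along the line $P^\pm=0$ we have $\int(\mu-\hat\mu)\,du^\pm=0$.*

*Proof.* Let $\mathcal X$ be the Banach space of $C^1$ functions on the closed quadrant that vanish for $\max P^\pm\ge K_1p$, with norm $\|f\|=\sup|\nabla f|/\omega(|P|)$. Write $\equiv$ for equality on $\mathcal Q$ modulo exact forms.

We claim that for $B\in\mathcal X$ with $B(0)=0$, each of the forms $B\,dP^\sigma$ and $BL^\tau dP^\sigma$ satisfies

$$\text{form}\equiv f^+dL^++f^-dL^-,\qquad\|f^\pm\|\lessapprox p\|B\|,\tag{3.5}$$

with $f^\pm$ linear in $B$. This follows from section 3.1, except when $\tau\ne\sigma$.

Consider $BL^+dP^-$. Let $\zeta_1=\zeta(P^+,0)$ and $B_0(P^-)=B(0,P^-)$. The function $B-\zeta_1B_0$ vanishes on $P^+=0$. Its product with $L^+$ therefore lies in $\mathcal X$, with norm $\lessapprox\|B\|$, and is covered by the first case. With $B_1=\int_\infty^{P^-}B_0$, the rest is

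$$\zeta_1B_0L^+dP^-\equiv-\zeta_1B_1\,dL^+-\zeta_1'B_1L^+dP^+ .$$

Since $|B_1|\le Cp^2\|B\|$, the claim follows.

Put $\tilde g_0^\pm=g^\pm-(1-\zeta)P^\pm\in\mathcal X$. By (3.2), the differential of $(1-\zeta)(S-e_0)-\zeta\Phi_0/\sqrt2$ is

$$(1-\zeta)\,dS-S_1\,d\zeta-\frac1{\sqrt2}\sum_\pm(\partial_\pm\Phi-1+\zeta)\,dP^\pm .$$

So (3.3) and (3.5) give

$$(1-\zeta)\,dS+\sum\tilde g_0^\pm dL^\pm\equiv\sum f_0^\pm dL^\pm,\qquad\|f_0^\pm\|\lessapprox p .$$

We look for $\pm\hat\mu-\hat H=(1-\zeta)(\pm\mu-H)+\tilde g^\pm$, where $\tilde g^\pm\in\mathcal X$ are interchanged by the swap $P^+\leftrightarrow P^-$. Then $A=\frac12(\tilde g^+-\tilde g^-)$ vanishes at $0$, and

$$\hat\mu\,dM-\hat H\,dL=(1-\zeta)\,dS+\sum\tilde g^\pm dL^\pm+A\,d(M-L^++L^-).$$

The coefficients of $L^\pm$ in $M-L^++L^-$ vanish at $P=0$. By (3.5), the last term is $\equiv\sum(\mathcal T\tilde g)^\pm dL^\pm$, where $\mathcal T$ is linear, respects the swap, and has norm $\lessapprox p$. The Neumann series solves $\tilde g=\tilde g_0-f_0-\mathcal T\tilde g$, and $\|\tilde g-\tilde g_0\|\lessapprox p$. This proves (a), and (b) on the quadrant.

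Extend $\tilde g-\tilde g_0$ across each axis by the rule $f(-y)=3f(y)-2f(2y)$. This preserves (b). On an axis, $\mu-\hat\mu$ is an odd function of size $O(p)$, up to an error $\lessapprox p^2$. The integral in (c) is therefore $\lessapprox p^3$. We cancel it by adding a bump of width $p$ centered on the negative half of that axis. The bump has gradient $\lessapprox p$ and does not affect (a). ∎

## 4. Layered states.

### 4.1. The regular region.

Let $B_a(x,t)$ be the square with center $(x,t)$ and half side $a$. Let $\mathcal O$ be the set of points with $t_1-h/2\le t\le t_2+h/2$ such that

$$\iint_{B_{10\rho}(x,t)}z^2\le\varepsilon^2\rho^{-4},\qquad\Pi\le\varepsilon\ \text{ on }[x-2,x+2]\times\{t\}.\tag{4.1}$$

It contains all points within $h/2$ of the times $t_1,t_2$. Let $\mathcal O_i$ be the union of the squares $B_{i\rho}$ centered in $\mathcal O$. We write $d$ for the distance from $x$ to the nearest zero of $u(\cdot,t)$.

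**LEMMA 4.1.** *On each square $B_{9\rho}$ centered in $\mathcal O$, all derivatives of $u$ are bounded, $|\partial_x^iz|\le C_i\varepsilon\rho^{-2}$, and $(\mu,H)$ oscillates by at most $C\varepsilon/\rho$. On $\mathcal O_8$, the zeros are simple and $u=\pm\tanh(d/\sqrt2)+o(1)$ in $C^1$.*

*Proof.* On the square $B_{10\rho}$ put $a(t)^2=\rho\int z^2dx$. Then $\int a^2dt\le1$ and $\operatorname{osc}_x\mu\le Ca(t)$.

We use the usual barriers for $-u''+u^3-u=\mu$. They give $|u|^3\le C(1+\sup|\mu|)$ in the interior of an interval. They also show that $u$ is large and of one sign if $\mu$ is. A smooth average of $u$ near the center of the square is thus bounded at the central time, and by $u_t=z_x$ it is bounded at all times. Consequently $|\mu|+|u|^3+|u_{xx}|\le C(1+a(t))$.

In particular, $u$ is locally bounded in $H^1$ at some time in every unit interval. The identity $e_t=-z^2+(\mu z+u_xz_x)_x$ shows that local energies grow at a rate at most $C(1+a^2)$. So $u$ is bounded. Interior regularity for (1.2) and (2.1) gives the first assertions.

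Since $\Pi\le2\varepsilon$, on intervals of fixed length $u$ is close to a bounded entire solution with $\mu=H=0$. Such a solution is $\pm1$ or a translate of $\pm\tanh(x/\sqrt2)$. ∎

### 4.2. Coordinates.

Let $I=I_j=(X_j,X_{j+1})$ be an interval between consecutive zeros, with length $l$ and sign $s$. For small $m$, let $U(x,m)$ solve $U_{xx}=W'(U)-m$ on $I$, vanish at the ends, and be close to $s\tanh(d/\sqrt2)$.

The Dirichlet operator $-\partial^2+W''(\tanh(x/\sqrt2))$ on a half line has spectrum in $[\frac32,\infty)$. So the linearized operator on $I$ is uniformly positive, and its Green's function is positive and bounded by $Ce^{-c|x-y|}$. The implicit function theorem gives $U$, together with

$$U_m\asymp\min(d,1),\qquad|U-u^s(m)|\le Ce^{-cd},\qquad|U_{X_j}|\le Ce^{-c|x-X_j|},\tag{4.2}$$

and the corresponding upper bounds for derivatives.

Let $P^I(m)$, $M^I(m)$, and $S^I(m)$ be the pressures, mass, and energy of this arc. Fix $\alpha>0$ so small that $2\alpha(q+2)$ is less than these decay rates. Let $r=C\Lambda$ with $e^{-\alpha r}\le\ell^{-200}$. For $c\Lambda\le l\le2r$ and $|m|\le C\varepsilon$, (3.1) gives

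$$P^{I,s}\asymp e^{-\sqrt2l},\qquad|\partial_lP^I|\le CP^{I,s},\qquad|\partial_mP^{I,s}|\lessapprox P^{I,s},$$

$$\partial_mP^{I,-s}=-2s+O(\ell^{-c}),\qquad M^I_l=s+O(\ell^{-c}).\tag{4.3}$$

Zeros at distance more than $r$ from $x$ have a negligible effect on $U(x,m)$, and lengths greater than $r$ have a negligible effect on $P^I$. We switch off these dependences smoothly, so that they are absent beyond $2r$. Thus $U=u^s(m)$ and $P^{I,s}=0$ far from the zeros. All identities below hold up to the resulting negligible errors.

Define $m(x)$ on each interval by

$$u(x)=U(x,m(x)).$$

At a zero, define $m_j$ and $P_j$ by $P^{I_{j-1}}(m_j)=P^{I_j}(m_j)=P_j$. Thus $P_j$ labels the periodic state with the two adjacent lengths, and it lies in the closed quadrant. Finally, set

$$Z(x,t)=\sup_{|y-x|\le r}e^{-\alpha|x-y|}\sum_{i\le3}|\partial_x^iz(y,t)|,\qquad\omega_*=\omega(\Pi+Z).$$

**LEMMA 4.2.** *On $\mathcal O_7$ these quantities are well defined, all lengths are at least $c\Lambda$, and*

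$$|m-\mu|+|m_x|+|P-P^I(\mu)|\le CZ,\qquad|m_j-\mu(X_j)|\le CZ(X_j).$$

*Proof.* Fix $x_0$. The function $v=u-U(\cdot,\mu(x_0))$ vanishes at the zeros. It solves a uniformly positive linear equation whose right side is $\mu-\mu(x_0)=O(e^{\alpha|x-x_0|}Z(x_0))$. So $v$ and its first two derivatives are $O(Z(x_0))$ near $x_0$.

This bounds $P-P^I(\mu)$, and the bound on the lengths follows from (3.1). By (4.2) it also defines $m(x_0)$ and bounds $m-\mu$.

Repeat the argument with $m(x_0)$ in place of $\mu(x_0)$. Now $v(x_0)=0$, so Rolle's theorem gives $|U_mm_x|=|v'(x_0)|\le C\min(d,1)Z$. Finally, the values of $H$ on the two arcs at a zero differ by a function of $m$ with derivative $\pm2+o(1)$. This gives the bound on $m_j$. ∎

### 4.3. Weighted estimates.

Choose smooth cutoffs $\theta,\chi$ with derivatives $O(1/\rho)$. The cutoff $\theta$ equals $1$ on $\mathcal O_1$ and is supported in $\mathcal O_2$. The cutoff $\chi$ equals $1$ on $\mathcal O_3$ and is supported in $\mathcal O_4$. Put

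$$\Omega=\mathcal O_5\cap\{t_1\le t\le t_2\},\qquad k=(\partial_{-s}g^{-s})(P^I(\mu)),$$

$$\mathcal D=\int_{t_1}^{t_2}\!\!\int(1-\theta+\theta k)\,z^2\,dx\,dt .$$

By (3.4), $k\ge c\xi\,\omega(|P^I(\mu)|)$.

The next lemma says that $z$ is nearly constant between layers and does not concentrate on them.

**LEMMA 4.3.** *With the sum taken over the unit lattice squares $B$ that meet $\Omega$,*

$$\sum_B\sup_B\omega_*Z^2\le C\mathcal D+\ell^{-50},\tag{4.4}$$

$$\iint_\Omega\omega_*Z\big(|z_x|+|z_{xx}|\big)+\int\!\sum_{(X_j,t)\in\Omega}(\omega_*Z^2)(X_j)\,dt\le o(1)\mathcal D+\ell^{-50}.\tag{4.5}$$

*Proof.* Fix a large $R$ and tile $\mathcal O_6$ by rectangles $Q$ of width about $R$ and duration $R^2$. Constants in this proof do not depend on $R$. Let $a(Q)^2$ be the mean of $z^2$ on $Q$, and put

$$a^*(Q)=\max_{Q'}2^{-\operatorname{dist}(Q,Q')}a(Q'),$$

where distance is counted in tiles. We may discard tiles on which $a^*$ is negligible. For the others, the maximizer is within $C\Lambda$ tiles.

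*Estimates on one tile.* Write $a=a^*(Q)$. On a fixed multiple of $Q$, $u$ is within $o(1)$ of a time-independent function $\bar u$, which is a constant $\pm1$ or a single layer. Let $v=\varphi z$, where $\varphi$ is a cutoff adapted to $Q$. Testing (2.1) with $\varphi^2z$ and using interior regularity on unit squares gives

$$\sup_t\int v^2dx+\iint\big(v_{xx}^2+W''(\bar u)v_x^2\big)\le CRa^2 .$$

The operator $-\partial^2+W''(\bar u)$ on the line has a spectral gap above its kernel, which is spanned by $\bar u_x$. Hence

$$v_x=c(t)\bar u_x+w^\perp,\qquad\int\|w^\perp\|_{H^1}^2dt\le CRa^2 .$$

Since $v$ is supported in an interval of length $CR$, we have $|c(t)|\le C\sqrt R\,\|w^\perp\|_{L^2}$. Therefore $\int\|v_x\|_{L^1}^2dt\le CR^2a^2$, and interior regularity gives

$$\sup_QZ\le C\sqrt R\,a,\qquad\int\sup_xZ^2\,dt+\iint_Q(z_x^2+z_{xx}^2)\le CR^2a^2 .\tag{4.6}$$

We also have

$$\operatorname{osc}_Q(\mu,H)\le CRa .\tag{4.7}$$

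In the $x$ direction this follows from $\int v^2dx\le CRa^2$. In the $t$ direction, note that

$$\mu_t=W''(u)z_x-z_{xxx},\qquad H_t=u\mu_t+u_xz_{xx}-u_{xx}z_x .$$

Both expressions vanish when $(u,z_x)$ is replaced by $(\bar u,\bar u_x)$. So, up to $o(1)$ corrections, their smooth spatial averages are bounded by $CR^{-1/2}\|w^\perp\|_{H^1}$. The time integral of this bound is at most $CRa$.

*Summation.* Put

$$F(Q)=\omega\Big(\sup_Q\Pi+Ra^*(Q)\Big)\,a^*(Q)^2\,|Q| .$$

Suppose first that $a^*(Q)=a(Q)=a$. Let $\mu_\lambda$ be the truncation of $\mu$ to $[-\lambda,\lambda]$. Integrating by parts in $x$,

$$\iint_{Q\cap\{|\mu|\le\lambda\}}z^2=\iint_Qz\,\partial_x\mu_\lambda\le C\lambda\int\|v_x\|_{L^1}dt\le C\lambda R^2a .$$

Thus half of $\iint_Qz^2$ comes from points with $|\mu|\ge cRa$. At those points, Lemma 4.2, (4.6), and (4.7) give $\sup_Q\Pi+Ra\le C|P^I(\mu)|$. Hence $F(Q)$ is at most $C$ times the contribution of $Q$ to $\mathcal D$. Times outside $[t_1,t_2]$ contribute negligibly, by Lemma 2.2.

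For a general $Q$, let $Q'$ be a maximizer, at distance $i$. Then $a^*(Q')=a(Q')$. Along a shortest path from $Q'$ to $Q$, the value of $a^*$ halves at each step. So (4.7) gives $F(Q)\le C4^{-i}F(Q')$. It follows that $\sum F(Q)\le C\mathcal D$, up to a negligible amount per tile.

Each tile contains at most one zero. By (4.6) and Cauchy–Schwarz, the left side of (4.5) is at most $CR^{-1/2}\sum F(Q)$. Since $R$ is arbitrary, (4.5) follows. Fixing one value of $R$ gives (4.4). ∎

## 5. The Lyapunov functional.

### 5.1. Construction.

On each interval define

$$\Gamma^0(x,m)=e(U(x,0))+\int_0^mm'U_m\,dm',\qquad\Gamma(x,m)=\int_{-s\varepsilon^2}^m(\mu-\hat\mu)(P^I(m'))\,U_m\,dm',$$

and put $\hat\Gamma=\Gamma^0-\Gamma$ and $\mathsf d=\frac12(U_mm_x)^2$. Substituting $u_x=U_x+U_mm_x$ and using the equation for $U$ gives

$$e(u)=\Gamma^0(x,m(x))+\mathsf d+\frac d{dx}\int_0^{m(x)}U_xU_m\,dm' .\tag{5.1}$$

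The last integral vanishes at the zeros. In particular, $\int_I\Gamma^0(x,m)\,dx=S^I(m)$ for constant $m$.

To each zero attach the following function of the two adjacent lengths:

$$\Psi_j=\frac12\Big[\hat S(P_j)-\int_{I_{j-1}\cup I_j}\hat\Gamma(x,m_j)\,dx\Big].$$

Since $\hat\Gamma_m=\hat\mu U_m$, Lemma 3.1(a) shows that the terms containing $dm_j$ cancel in $d\Psi_j$. So for either adjacent interval $I$, of length $l$,

$$\partial_l\Psi_j=\tfrac12\beta^I(m_j),\qquad\beta^I(m):=\hat\mu M^I_l-\hat H-\partial_l\int_I\hat\Gamma(x,m)\,dx.\tag{5.2}$$

Here $\hat\mu$ and $\hat H$ are evaluated at $P^I(m)$, and

$$\partial_m\beta^I=\hat\mu_mM^I_l-\hat\mu_lM^I_m-\hat H_m .\tag{5.3}$$

We note that $\beta^I(m_j)$ is negligible for $r\le l\le2r$. Indeed, let $I'$ be the other interval at $X_j$, with length $l'$. Equality of mixed derivatives gives

$$\partial_{l'}\big[\beta^I(m_j)\big]=\partial_m\beta^{I'}\,\partial_lm_j=O(P^{I,s}),$$

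and $\beta^I(m_j)=0$ when $l'$ is so small that $|P_j|\ge Cp$. We therefore evaluate $\Psi_j$ at the lengths $\min(l,r)$. Then (5.2) holds for all lengths.

One more term is needed. Let $p_I=P^{I,s}(0)$. Let $\gamma^I(m)$ be $g^s(P^I(m))$ with the argument $P^s$ frozen at $p_I$, and put $[\gamma]_I=\gamma^I(m_{j+1})-\gamma^I(m_j)$. By (5.3), (4.3), and Lemma 3.1(b),

$$\partial_m\beta^I=\partial_m\gamma^I+O\big(\ell^{-c}\omega(|P^I|)\big).\tag{5.4}$$

Let $b=c\Lambda$ be less than half the minimal length. The *collars* of $I$ are the two intervals of length $b$ adjacent to it. On $I$ put

$$\psi_I(x,m)=\frac s2\Big[\frac{\gamma^I(m_j)+\gamma^I(m_{j+1})}2-\gamma^I(m)\Big].$$

On the collars, let $\psi_I$ be independent of $m$ and affine in $x$. It goes from $\frac s4[\gamma]_I$ at $X_j$, and from $-\frac s4[\gamma]_I$ at $X_{j+1}$, to zero at the outer ends. Set

$$\mathcal C_j=\iint_{m_j}^{m(x)}\psi_{I_j}(x,m')\,U_m\,dm'\,dx .$$

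This term is absent for $l\ge2r$. The Lyapunov functional is

$$\mathcal N(t)=E-\int\chi\,\big[\Gamma(x,m(x))+\mathsf d\big]dx+\sum_j\chi(X_j)\,(\Psi_j+\mathcal C_j).\tag{5.5}$$

It is Lipschitz in $t$. Wherever $\chi=1$, (5.1) shows that it is locally equal to $\int\hat\Gamma+\sum(\Psi_j+\mathcal C_j)$.

### 5.2. Proof of Theorem 2.1.

Let $\mathcal R$ denote any function of time with

$$\int_{t_1}^{t_2}|\mathcal R|\,dt\le o(1)\mathcal D+\ell^{-40}.$$

By Lemma 4.3, two kinds of errors are of this type. The first kind are the terms in (4.5). The second kind are the terms

$$\ell^{-c}\int\sup_{|y-x|\le10r}\omega_*Z^2\,dx .$$

In the latter, the argument of $\omega$ may be enlarged by a power of $\Lambda$.

We split the velocity as $u_t=\theta z_x+(1-\theta)z_x$ and compute the two first variations separately.

*Step 1. The variation $w=\theta z_x$.* Dots denote this variation. We have $\dot X_j=-w(X_j)/u_x(X_j)=O(Z)$ and $U_m\dot m=w-\sum U_{X_j}\dot X_j$. So the variation of $\int\hat\Gamma$ is $\int\hat\mu(P^I(m(x)))\,w\,dx$ plus terms proportional to the $\dot X_j$.

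In the coefficient of $\dot X_j$ we replace $m(x)$ by $m_j$. The error is controlled by

$$\partial_m\big(\hat\mu U_{X_j}-\hat\Gamma_{X_j}\big)=\hat\mu_mU_{X_j}-\hat\mu_{X_j}U_m,\qquad|m(x)-m_j|\le Ce^{\alpha|x-X_j|}Z(X_j).$$

By (4.2) and the choice of $\alpha$, the first product gives an error $O(\omega_*Z^2)$ at $X_j$. By (4.3), the second gives an error of the second kind. After the replacement, the interval $I$ contributes

$$(\beta^I+\hat H)(m_j)\,\dot X_j-(\beta^I+\hat H)(m_{j+1})\,\dot X_{j+1}.$$

The terms with $\hat H$ telescope. Adding the variation (5.2) of $\sum\Psi_j$ and using (5.4), we obtain

$$\int\hat\mu(P^I(m))\,w\,dx-\frac12\sum_I[\gamma]_I\,(\dot X_j+\dot X_{j+1})+\mathcal R .\tag{5.6}$$

The variation of $\mathcal C_j$ through its upper limit is $\int\psi_I\,(w-\sum_iU_{X_i}\dot X_i)\,dx$. Every other term in that variation is an error of the second kind. Indeed, it contains a factor $\dot X_i$, a weighted factor of size $\lessapprox Z$, and one further small factor: a pressure from (4.3), or $m-m_j=O(\varepsilon)$.

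By (4.3), $\int U_{X_j}dx=-2s+O(\ell^{-c})$ and $\int U_{X_{j+1}}dx=2s+O(\ell^{-c})$. The values of $\psi_I$ at the two zeros thus produce $+\frac12[\gamma]_I(\dot X_j+\dot X_{j+1})$. This cancels the sum in (5.6). The slope of $\psi_I$ on a collar leaves an error $C|[\gamma]_I|Z(X_j)/b$.

We may now replace $m$ by $\mu$, with an error covered by (4.5). The total variation is

$$\int\mathsf m\,\theta z_x\,dx+O\Big(\sum_I\sum_{X_j\in\partial I}\frac{|[\gamma]_I|\,Z(X_j)}b\Big)+\mathcal R,\tag{5.7}$$

where the sum runs over zeros in the support of $\theta$ and

$$\mathsf m=\hat\mu(P^I(\mu))+\sum_{I'}\psi_{I'}(x,\mu).$$

The jumps of $\mathsf m$ at the zeros are $O(\omega_*Z)$. On $I$, Lemma 3.1(b) and (4.3) give

$$\partial_m(\hat\mu+\psi_I)=k+O(\ell^{-c}\omega).$$

So $\mathsf m_x$ equals $kz$, plus the constant slopes on the collars, plus $O(\ell^{-c}\omega_*Z)$.

*Step 2. The transition region.* Let $\mathcal B$ be the set of points of $\Omega$ at which $\iint_{B_{11\rho}}z^2>\varepsilon^2\rho^{-4}$. In $\Omega$ we have $z^2\le2\omega_*Z^2+p^2$, and outside $\Omega$ we have $\theta=0$ for $t_1\le t\le t_2$. Times outside $[t_1,t_2]$ contribute at most $2\kappa$ to such a square. By (4.4) and Fubini's theorem,

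$$|\mathcal B|\lessapprox\varepsilon^{-2}(\mathcal D+\ell^{-50}).$$

Since $p=\varepsilon^3$, errors $\lessapprox p$ per unit length on $\mathcal B$ are of type $\mathcal R$.

A point of $\Omega\setminus\mathcal O$ violates one of the conditions (4.1). Either its unit neighborhood, within $\Omega$, lies in $\mathcal B$, or Lemma 4.1 gives $\Pi\ge\varepsilon/2$ within distance $\rho$ of it.

In the second case $\Gamma$, $\Psi_j$, and $\psi_I$ vanish there, for all nearby states, and $\mathsf m=\mu$. Indeed, if a zero is within $2r$, then $P^I(m)$ is within $o(\varepsilon)$ of a point $P_j$ of the quadrant with $|P_j|\ge c\varepsilon$. The path defining $\Gamma$ then misses the support of $\mu-\hat\mu$. If no zero is within $2r$, we use Lemma 3.1(c). In the first case these three quantities, their variations, and $\mathsf m-\mu$ are all $\lessapprox p$.

Next, $\mathsf d=\frac12(u_x-U_x)^2$ is $O(Z^2)$. Its variation in the direction $(1-\theta)z_x$ is bounded by $CZ(|z_x|+|z_{xx}|+e^{-cd}Z)$. Off $\mathcal B$ we have $\omega_*\ge\frac12$ in this region. On $\mathcal B$, either $\omega_*\ge\frac12$ or $Z\le p$. So Lemma 4.3 applies.

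Consequently the variation of $\mathcal N$ in the direction $(1-\theta)z_x$ is $\int\mu(1-\theta)z_x\,dx+\mathcal R$. The terms containing derivatives of $\chi$ are of type $\mathcal R$, and so is $\int\theta_x(\mathsf m-\mu)z\,dx$.

Adding (5.7) and integrating by parts, we find

$$\frac{d\mathcal N}{dt}\le-\int(1-\theta+\theta k)z^2dx+\frac Cb\sum_I\sum_{X_j\in\partial I}|[\gamma]_I|\,Y_{I,j}+\mathcal R .\tag{5.8}$$

Here $Y_{I,j}=|\mu(x')-m_j|+Z(X_j)$, and $x'$ is the outer end of the collar at $X_j$. Only intervals with $l\le2r$ on whose collars and interior $\theta=1$ need be kept. The others were just accounted for.

*Step 3. The collar terms.* Fix $I$ and one of its ends $X_j$, and write $Y=Y_{I,j}$. Let $q_0,q_1\ge0$ be the values of $P^{-s}$ in $P_j$ and at the other end. Put $\Delta=|q_1-q_0|$ and $\bar q=\max(q_0,q_1)$. By (3.4),

$$|[\gamma]_I|\le C\xi\,\omega(p_I+\bar q)\,\Delta .$$

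On any subinterval $J$ of an interval, Cauchy–Schwarz gives $|J|\int_Jkz^2\ge(\int\sqrt k\,d\mu)^2$. Apply this to $I$ and to the collar, and replace $\mu$ by $m_j$ or $m_{j+1}$ at the zeros. By (3.4) and (4.3),

$$\mathcal G:=\big[\omega(\bar q)+\xi\omega(p_I)\big]\Delta^2+\big[\omega(p_I+Y)+\xi\omega(q_0)\big]Y^2\le Cr\int_{I\cup\text{collar}}kz^2+Cr\sum_{\partial I}\omega_*Z^2 .$$

We claim that

$$\xi\,\omega(p_I+\bar q)\,\Delta Y\le C\sqrt\xi\,\mathcal G .$$

There are three cases.

- If $\bar q\le p_I$, apply Young's inequality with $\xi\omega(p_I)\Delta^2$ and $\omega(p_I)Y^2$.
- If $\bar q>p_I$ and $q_0\ge\bar q/2$, apply it with $\omega(\bar q)\Delta^2$ and $\xi\omega(q_0)Y^2$.
- Otherwise $\Delta\ge\bar q/2$. The left side is then at most $C\xi\omega(\bar q)\Delta^2$ when $Y\le\Delta$, and at most $C\xi\omega(Y)Y^2$ when $Y>\Delta$.

The ratio $r/b$ and the constants in this step and in (5.8) do not depend on $\xi$. Each point belongs to a bounded number of the sets $I\cup\text{collar}$. We now fix $\xi$ so small that the collar terms use at most a quarter of the dissipation. Then

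$$\mathcal N(t_2)-\mathcal N(t_1)+\tfrac12\mathcal D\le C\ell^{-40}.\tag{5.9}$$

*Step 4. The values at slow times.* At $t_1$ and $t_2$ we have $\chi=1$ and $|P^I(m)|\le C\varepsilon^4$. In this range $\hat\mu$, $\hat H-\hat H(0)$, and $\mathcal C_j$ are negligible. So $\hat\Gamma(x,m)=\hat\Gamma(x,0)$ and, by Lemma 3.1(a),

$$\hat S=e_1-\hat H(0)L,\qquad e_1=e_0+o(1),$$

where $e_1$ is a constant.

Put $f_j=\int_{I_j}\hat\Gamma(x,0)\,dx+\hat H(0)|I_j|$. By (5.2), its derivative in the length is $-\beta^{I_j}(0)$, so it is constant for lengths beyond $r$. Thus

$$\Psi_j=\tfrac12(e_1-f_{j-1}-f_j),\qquad\int\hat\Gamma=\sum f_j-2\ell\hat H(0).$$

There are $2n$ zeros, and so $\mathcal N=e_1n-2\ell\hat H(0)+O(\ell^{-90})$. Now (5.9) becomes

$$e_1\big(n(t_2)-n(t_1)\big)+\tfrac12\mathcal D\le C\ell^{-40}.$$

This proves that $n(t_2)\le n(t_1)$.

If equality holds, then $\mathcal D\le C\ell^{-40}$. The argument of Step 2 shows that $\mathcal B$ is empty. By (4.4), $|\Pi_t|\le CZ\le\ell^{-10}$ wherever $\Pi\ge p$ in $\Omega$. Since $t_2-t_1\le\ell^3$, a continuity argument in $t$ gives $\Pi\le2p$ and $\mathbb T\times[t_1,t_2]\subset\mathcal O$. The zeros are therefore simple on this strip. The assertions about a single slow time follow from Lemmas 2.2, 4.1, and 4.2. ∎

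## 6. Application to thin film epitaxy.

We now take $u$ odd, which means that $\phi$ is even. Then $\mu$ is odd, and every steady state has $\mu=0$.

By [5], the steady states are $0$ and $\pm u_n$ for $1\le n\le N_*$, where $N_*$ is the largest integer below $\ell/\pi$. The state $u_n$ has $n$ equal mounds. Let $E^0(l)$ be the energy of one arc of length $l$ with $\mu=0$. Then $(E^0)'=-H$ and $E^0-l(E^0)'>0$. So $E(u_n)=2nE^0(\ell/n)$ increases strictly with $n$.

**THEOREM 6.1.** *Fix $0<\eta<1$, and put*

$$N=\lfloor8\ell/(\eta\log\ell)\rfloor,\qquad T=\ell^{2+\eta}.$$

*Let $\ell\ge\ell_0(\eta)$. Let $\nu:\mathbb R\to\{1,\dots,N\}$ be any nonincreasing function with $\nu(t)=N$ for $t\le0$ and $\nu(t)=1$ for large $t$. Then there is a smooth odd solution of (1.2) for $t\ge0$, with $\|u(0)-u_N\|_{C^1}\le\ell^{-10}$, such that*

$$\nu(t+T)\le n(t)\le\nu(t-T)$$

*for all $t\ge0$ outside a set of measure at most $T$, and*

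$$(1-o(1))\,e_0\,\nu(t+T)\le E(t)\le e_0\,\nu(t-T)+o(1)$$

*for all $t\ge0$. The terms $o(1)$ are uniform in $t$ and $\nu$.*

*Proof.* Let $\gamma=\eta/8$ and $T_1=\ell^{2+7\gamma}$. We use Theorem 2.1 with $K=2/\gamma$ and $\delta=6\gamma$.

*Step 1. A large family of orbits.* The genus of a compact symmetric set not containing $0$ is the least $i$ for which it has an odd continuous map into $\mathbb R^i\setminus\{0\}$. We use the following form of the Lusternik–Schnirelmann theorem [14, Chapters 7–9]. For an even $C^1$ functional that is bounded below and satisfies the Palais–Smale condition, the min-max values over sets of genus at least $i$ are critical values, provided that they lie below the value at $0$. If two of them coincide, there are infinitely many critical points.

We have $E<E(0)$ on a small sphere in the span of $\sin(n\pi x/\ell)$, $n\le N_*$. So the first $N_*$ min-max values, in the space of odd $H^1$ functions, are exactly $E(u_1)<\dots<E(u_{N_*})$. There is thus a compact symmetric set of genus at least $N$ in $\{E<E(u_{N+1})\}$.

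Let $\mathcal A$ be its limit set under the flow as $t\to\infty$. This set is compact and symmetric, and it consists of complete orbits. Its genus is at least $N$, because the flow is odd and a compact set has a neighborhood of the same genus.

As $t\to-\infty$, each orbit in $\mathcal A$ tends to some $\pm u_n$ with $n\le N$. Hence $E\le Ne_0$ on $\mathcal A$, and Theorem 2.1 gives $1\le n(t)\le N$ at all slow times.

Let $\sigma(t)$ be the sign of $u_x(0,t)$. By the equality case of Theorem 2.1, **all slow times of one orbit with the same value of $n$ have the same sign $\sigma$.**

*Step 2. Prescribing the durations.* Choose $\tau>T$ with $\nu(\tau-T)=1$. Let $\varphi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $v\in\mathcal A$, take the solution with $u(-h)=v$ and define

$$g_i(v)=\int_0^\tau\sigma(t)\,\mathbf 1_{\{n(t)=i\}}\,\varphi\big(\bar D(t)/\kappa\big)\,dt,\qquad1\le i\le N .$$

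The map $g=(g_i)$ is odd. It is continuous, since zeros are simple at slow times. By Step 1 there is no cancellation in these integrals, so (2.2) gives

$$\tau-T_0\le\sum_i|g_i|\le\tau .$$

Let $y_i=|\{t\in[0,\tau]:\nu(t)=i\}|+1/N$. The projection of $g$ onto $y^\perp\cong\mathbb R^{N-1}$ must vanish somewhere on $\mathcal A$. Changing the sign of $v$ if necessary, we obtain

$$g(v)=a\,y,\qquad1-(T_0+1)/\tau\le a\le1 .$$

Take a complete orbit in $\mathcal A$ through this $v$. It has slow times with each value of $n$, in decreasing order. If $t\in[0,\tau]$ is slow and $n(t)=i$, then

$$a\sum_{j>i}y_j\le t\le a\sum_{j\ge i}y_j+T_0 .$$

Slow times before $0$ have $n=N$, and slow times after $\tau$ have $n=1$. Therefore, at every slow time,

$$\nu(t+4T_0)\le n(t)\le\nu(t-4T_0).\tag{6.1}$$

*Step 3. The energy.* At a slow time, let $l_j$ be the lengths of the intervals. Expand $E$ about the profile $U(\cdot,0)$, and use the positivity of the linearized operator and $\mu(0)=0$. This gives

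$$0\le E-\sum_jE^0(l_j)\le C\|\mu\|_{L^2}^2\le C\ell^2\bar D .\tag{6.2}$$

Also $e_0/2-o(1)\le E^0(l_j)\le e_0/2$. Since $[t,t+2T_0]$ contains a slow time, (6.1) gives

$$E(t)\ge(1-o(1))\,e_0\,\nu(t+6T_0).$$

For the upper bound fix $t$, and let $V=E-e_0\nu(t-T_1-4T_0)$. Then $V\le C\ell^2\bar D$ at the slow times in $[t-T_1,t]$. Cut this interval into steps of length $2h$. At most $\ell/\kappa$ steps have a midpoint that is not slow. Across every other step, $V$ decreases by a factor of at least $1+c\ell^{-2}$ as long as it is positive. Hence $V(t)\le\ell^{-50}$.

*Step 4. The initial state.* Let $t<0$ be slow, so that $n(t)=N$, and let $\lambda=\ell/N$. The quantities $|\mu|$, $\operatorname{osc}H$, and $Z$ are at most $C(\ell\bar D)^{1/2}\le C\ell^{-3\gamma}$. By Lemma 4.2, the numbers $(E^0)'(l_j)$ agree to within $C(\ell\bar D)^{1/2}$.

The mean of the $l_j$ is $\lambda$, and $(E^0)'(\lambda)\asymp-(E^0)''(\lambda)\asymp\ell^{-\sqrt2\gamma}$. Therefore, up to negligible errors,

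$$|l_j-\lambda|\le C\ell^{\sqrt2\gamma}(\ell\bar D)^{1/2}.\tag{6.3}$$

Now use (6.2) and expand $\sum E^0(l_j)$ about $\lambda$. The linear terms cancel, and we obtain

$$0\le E(u_N)-E\le\ell^{2+2\gamma}\bar D+\ell^{-90}.$$

The iteration of Step 3, run backward from time $0$, gives $t_0\in[-T_1,0]$ with $\bar D(t_0)\le\ell^{-50}$. By (6.3) and Lemma 4.2, $u(t_0)$ is within $\ell^{-10}$ of $\pm u_N$ in $C^1$. Change the sign of $u$ if necessary and take $t_0$ as the origin of time. Since $2T_1+6T_0\le T$, the theorem follows. ∎

Two examples show the range of the theorem.

*Arbitrary exponents.* Take any $\beta>0$, any $\tau$ with $\tau/T\to\infty$, and $\nu(t)=\lceil N(1+t/\tau)^{-\beta}\rceil$ for $t\ge0$. The resulting solution of (1.1) satisfies

$$E(t)=(1+o(1))\,E(0)\,(1+t/\tau)^{-\beta}$$

over any range of times on which $\min\nu\to\infty$. The same initial pattern, perturbed by at most $\ell^{-10}$, can thus display any exponent.

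*Optimality of the lag.* Take $\nu(t)=1$ for all $t>0$. Then $E\le e_0+o(1)$ for $t>T$, so the film saturates long before time $\ell^3$. In particular, the time average in [9] cannot be dropped. A mean-zero height with this energy has $\|\phi\|_{L^2}^2\ge c\ell^3$, whereas $\|\phi(0)\|_{L^2}^2\le C\ell\log^2\ell$. The energy identity gives $\|\phi(t)-\phi(0)\|_{L^2}^2\le tE(0)$, so the transition takes a time of at least $c\ell^2$. The exponent $2$ in $T$ therefore cannot be lowered.

## 7. Concluding remarks.

For one-dimensional films with energy $O(\ell/\log\ell)$, the number of mounds is a Lyapunov function along slow times, although the equation has fourth order. On time scales longer than $\ell^{2+\eta}$, every monotone history from about $\ell/\log\ell$ mounds down to one is realized. A coarsening exponent measured on those time scales thus reflects the initial data as well as the equation.

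The solutions of Theorem 6.1 are selected by a topological argument. We do not claim that they are stable, in particular under perturbations in a second space variable. The theorem does not contradict the $t^{-1/3}$ law observed for random two-dimensional data, and whether that law holds for such data remains open. We also do not know whether Theorem 2.1 holds when the energy density is a small constant, or whether the schemes of [16] inherit it.
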